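# A Short Convergence Proof for the Coevolutionary Dynamics of Actions and Opinions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the coevolutionary model of Dehghani Aghbolagh, Ye, Zino, Chen, and Cao, individuals on a two-layer network revise, one at a time, a binary action and a continuous opinion. Those authors proved that the actions settle in finite time and the state tends to a steady state. Their assumptions are homogeneous parameters, symmetric stochastic weights, a self-loop at every node of the influence layer, and bounded gaps between activations. We give a short, self-contained proof of this theorem. One algebraic identity handles the actions, and a comparison of upper and lower limits handles the opinions. No game theory or spectral theory is used, and the activation assumption is weakened to every individual being active infinitely often. A three-node example shows that the self-loop assumption cannot simply be deleted.

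**Index Terms:** dynamics on networks, opinion dynamics, decision making, asynchronous updating, convergence

## I. Introduction

Networks whose nodes update one at a time have long served as models of decision making and opinion formation. Two classical tools explain why many of them settle. For binary threshold units with symmetric weights and nonnegative self-weights, a quadratic energy is monotone along trajectories [1], [2], and similar energies exist for continuous units [3]. For linear updates, contraction in the maximum norm gives convergence under very general activation orders [4], [5].

Dehghani Aghbolagh *et al.* [6] introduced a model in which each individual has both a binary action and a continuous opinion, and revises the two together. Their main result [6, Theorem 1] is global convergence to a steady state. Its proof has four parts:

1. The update is identified as a best response to a payoff.
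2. Payoff differences are compared with potential differences, in three cases.
3. The opinion dynamics under fixed actions is analyzed with the Perron–Frobenius theorem and $M$-matrices.
4. A two-case contradiction argument excludes arbitrarily late changes of action.

Later studies have treated anti-coordinating individuals through potential games [7], and controlled populations, whose trajectories are monotone [8]. For a public goods variant, convergence to universal defection was obtained under a parameter condition, again with a potential and an $M$-matrix [9]. We know of no earlier simplification of the proof in [6].

In this paper, we prove the theorem directly from the update rule. Let $x_i$ and $y_i$ be the action and opinion of individual $i$, and let $\lambda$ be the weight of actions. The useful variable is $y_i-\lambda x_i$: an update sets it to the same value whichever action is chosen. Once the potential is written in terms of this variable, its increment is visibly a sum of four nonnegative terms. This identity replaces parts 1 and 2. Part 3 is replaced by an inequality $\omega\le\rho\,\omega$, where $\omega$ is the largest asymptotic oscillation of an opinion and $\rho<1$. Part 4 is not needed, because a finite set of switching times is bounded.

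Several ingredients are inherited. The plan of counting action changes through jumps of a potential is from [6], and our function is a rearrangement of theirs, up to scaling and an affine term. Expanding a quadratic energy along one update is the method of [1]–[3]. The treatment of the opinions is a form of the contraction argument of [4], [5]. None of these works is invoked in the proofs.

Section II recalls the model, and Section III states the results. Section IV examines the self-loop assumption, and Section V concludes. The proofs are in the Appendix, where parts A–C make up the whole proof of the theorem.

### A. Notation

A vector $x$ has entries $x_i$ and Euclidean norm $\|x\|$. A matrix $A$ has entries $a_{ij}$, and $\mathbf 1$ is the all-ones vector. A matrix is *stochastic* if it is nonnegative and each row sums to $1$. A prime marks the value of a quantity after one update.

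## II. Coevolutionary Model

We describe the model of [6] for homogeneous parameters, which is the setting of its convergence theorem.

### A. Setting

Each individual $i\in\mathcal V=\{1,\dots,n\}$ has an action $x_i\in\{-1,+1\}$, an opinion $y_i\in[-1,1]$, and a fixed prejudice $u_i\in[-1,1]$. The state is $z=(x,y)$. Two stochastic matrices describe the network: $A$ for the *influence layer*, which carries actions, and $W$ for the *communication layer*, which carries opinions.

Throughout the paper, all individuals share the following parameters: the weight of actions $\lambda\in(0,1)$, the weight of opinions $\beta\in(0,1)$, the attachment to prejudice $\gamma\in[0,1]$, and the advantage $\alpha\ge0$ of action $+1$.

### B. Payoff Function

In state $z$, the payoff to individual $i$ for choosing $\zeta=(\zeta_a,\zeta_o)\in\{-1,+1\}\times[-1,1]$ is

$$
\begin{aligned}
f_i(\zeta,z)={}&\frac{\lambda(1-\beta)}4\sum_j a_{ij}\big[(1-x_j)(1-\zeta_a)+(1+\alpha)(1+x_j)(1+\zeta_a)\big]\\
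&-\frac{\beta(1-\lambda)}2\Big[(1-\gamma)\sum_j w_{ij}(\zeta_o-y_j)^2+\gamma(\zeta_o-u_i)^2\Big]-\frac{\lambda\beta}2(\zeta_a-\zeta_o)^2 .
\end{aligned}\tag{1}
$$

A state $z$ is a *Nash equilibrium* if $(x_i,y_i)$ maximizes $f_i(\cdot,z)$ for every $i$. We use the payoff only to interpret the limit, in Corollary 1.

### C. Dynamics

Define

$$
h_i(y)=(1-\lambda)\Big[(1-\gamma)\sum_j w_{ij}y_j+\gamma u_i\Big],
$$

$$
\delta_i(z)=2\lambda\beta\,h_i(y)+\frac{\lambda(1-\beta)}2\sum_j a_{ij}\big[2x_j+\alpha(1+x_j)\big].
$$

At each time $t=0,1,2,\dots$, exactly one individual $i$ is active. The others keep their states, while $i$ moves to

$$
x_i'=\begin{cases}\operatorname{sgn}\delta_i(z)&\text{if }\delta_i(z)\ne0,\\ x_i&\text{if }\delta_i(z)=0,\end{cases}
\qquad\qquad y_i'=h_i(y)+\lambda x_i' .\tag{2}
$$

These are Eqs. (12)–(14) of [6]. The new opinion is a convex combination of the $y_j$, $u_i$, and $x_i'$, so it stays in $[-1,1]$. A *steady state* is a state that Eq. (2) leaves unchanged, whichever individual is active.

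## III. Convergence Analysis

We first collect the constants. Let

$$
\rho=(1-\lambda)(1-\gamma)\in[0,1),\qquad \kappa=\frac{\lambda(1-\beta)(2+\alpha)}{4\beta}>0,
$$

and put $b=\frac{\kappa\alpha}{2+\alpha}\mathbf 1$, $c=(1-\lambda)\gamma u$, and $g(x)=\kappa Ax+b$. Since $A\mathbf 1=\mathbf 1$,

$$
h(y)=\rho Wy+c,\qquad \delta_i(z)=2\beta\big[g_i(x)+\lambda h_i(y)\big].\tag{3}
$$

Our analysis rests on the function

$$
\Psi(z)=\Big(\frac\kappa2x^\top Ax+b^\top x\Big)+\Big(\frac\rho2y^\top Wy+c^\top y\Big)-\frac12\|y-\lambda x\|^2 ,\tag{4}
$$

whose increment is computed in Appendix A.

**Lemma 1.** *Let $A$ and $W$ be symmetric. Suppose that an update of individual $i$ takes $z$ to $z'$, and write $r=x_i'-x_i$ and $s=y_i'-y_i$. Then*

$$
\Psi(z')-\Psi(z)=\frac{\delta_i(z)\,r}{2\beta}+\frac\kappa2a_{ii}r^2+\frac\rho2w_{ii}s^2+\frac12(s-\lambda r)^2,\tag{5}
$$

*and all four terms on the right are nonnegative.*

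We impose one assumption on the network and one on the activation sequence.

**Assumption 1.** The matrices $A$ and $W$ are symmetric, and $a_{ii}>0$ for all $i\in\mathcal V$.

**Assumption 2.** Every individual is active infinitely often.

The next lemma, proved in Appendix B, describes the opinions once the actions have stopped changing.

**Lemma 2.** *Let Assumption 2 hold, and suppose that a trajectory of Eq. (2) has $x(t)=x^*$ for all large $t$. Then $y(t)$ converges, and its limit satisfies $y^*=h(y^*)+\lambda x^*$.*

The two lemmas yield the main result, as shown in Appendix C.

**Theorem 1.** *Consider the dynamics in Eq. (2) under Assumptions 1 and 2. From every initial state in $\{-1,+1\}^n\times[-1,1]^n$, the trajectory converges to a steady state $z^*=(x^*,y^*)$. More precisely, $x(t)=x^*$ after finitely many steps, and $y(t)\to y^*$ as $t\to\infty$.*

Theorem 1 contains [6, Theorem 1]. That statement has the same conclusion, and additionally assumes that both layers are connected, that $0<\gamma<1$, and that every individual is active in every time window of some fixed length. The game-theoretic interpretation given in [6] also follows, by completing a square (Appendix D).

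**Corollary 1.** *Under the hypotheses of Theorem 1, the limit $z^*$ is a Nash equilibrium for the payoffs in Eq. (1).*

## IV. Role of Self-Loops

Eq. (5) shows that a self-loop makes every change of action raise $\Psi$ by at least a fixed amount. Without self-loops, these gains can be summable, and the conclusion of Theorem 1 can fail.

**Example 1.** Let $n=3$, and let $A=W$ have zero diagonal and all other entries equal to $1/2$. Take $\alpha=0$, $u=0$, and any $\beta\in(0,1)$. Choose $\lambda$ and $\gamma$ with $\rho=1/3$, for instance $\lambda=1/2$ and $\gamma=1/3$. Define the action–opinion pairs

$$
p_k=\Big((-1)^k,\ \lambda(-1)^k+(1-\lambda)\big(-\tfrac13\big)^k\Big),\qquad k\ge0 .
$$

Start individuals $1,2,3$ at $p_0,p_1,p_2$, and activate them cyclically in this order.

Suppose that at time $t$ the active individual $i$ holds $p_t$, and the next two hold $p_{t+1}$ and $p_{t+2}$. The latter two have opposite actions, so $g_i(x)=0$ and

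$$
h_i(y)=\frac{1-\lambda}6\Big[\big(-\tfrac13\big)^{t+1}+\big(-\tfrac13\big)^{t+2}\Big]=(1-\lambda)\big(-\tfrac13\big)^{t+3}.
$$

By Eqs. (2) and (3), individual $i$ moves to $p_{t+3}$, so the pattern persists by induction. The actions in $p_t$ and $p_{t+3}$ are opposite. Hence an action changes at every step.

**Remark 1.** Since $g_i(x)=0$ at every update of Example 1, reversing the sign of the coordination term does not alter the trajectory. With $\lambda=2/3$ and $\gamma=0$, it is therefore also a trajectory of the anti-coordination model of [7]. Theorem 4 in the arXiv version of [7], which is stated without a self-loop condition, thus needs an additional hypothesis.

## V. Conclusions

The convergence theorem of [6] follows from one quadratic identity and one contraction inequality. The proof also separates the roles of the hypotheses. Symmetry and self-loops serve only to stop the actions from changing. The opinions then converge because $W$ is stochastic and $\rho<1$, with no bound on the time between activations. Our results concern homogeneous populations that update one individual at a time, and we make no claim about heterogeneous parameters or simultaneous updates.

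## Appendix

### A. Proof of Lemma 1

Write $g_i=g_i(x)$, $h_i=h_i(y)$, and $d=s-\lambda r$. Only the $i$th entries of $x$ and $y$ change. Since $A$ and $W$ are symmetric, the two parenthesized terms of Eq. (4) change by

$$
g_ir+\frac\kappa2a_{ii}r^2\qquad\text{and}\qquad h_is+\frac\rho2w_{ii}s^2 .
$$

By Eq. (2), the $i$th entry of $y-\lambda x$ ends at $h_i$, so it starts at $h_i-d$. The last term of Eq. (4) therefore changes by

$$
-\frac12h_i^2+\frac12(h_i-d)^2=-h_id+\frac12d^2 .
$$

Adding the three changes gives Eq. (5), because

$$
g_ir+h_i(s-d)=(g_i+\lambda h_i)\,r=\frac{\delta_i(z)\,r}{2\beta}.
$$

Finally, Eq. (2) gives $\delta_i(z)\,r=|\delta_i(z)|-\delta_i(z)x_i\ge0$, and the other three terms are nonnegative multiples of squares. ∎

### B. Proof of Lemma 2

Let $\overline y_i$ and $\underline y_i$ be the upper and lower limits of the bounded sequence $y_i(t)$, and let $\omega=\max_i(\overline y_i-\underline y_i)$.

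Fix $i$, and let $\sigma(t)$ be the last time before $t$ at which $i$ is active. By Assumption 2, $\sigma(t)$ is defined for large $t$ and tends to infinity. Hence, for all large $t$,

$$
y_i(t)=h_i\big(y(\sigma(t))\big)+\lambda x_i^* .
$$

The function $h_i$ is affine with nonnegative coefficients $\rho w_{ij}$, so taking upper and lower limits gives

$$
h_i(\underline y)+\lambda x_i^*\ \le\ \underline y_i\ \le\ \overline y_i\ \le\ h_i(\overline y)+\lambda x_i^* .\tag{6}
$$

It follows that

$$
\overline y_i-\underline y_i\le\rho\sum_jw_{ij}(\overline y_j-\underline y_j)\le\rho\,\omega
$$

for every $i$. Thus $\omega\le\rho\,\omega$, and $\rho<1$ forces $\omega=0$. So $y(t)$ converges to $y^*=\overline y=\underline y$, and Eq. (6) becomes $y^*=h(y^*)+\lambda x^*$. ∎

### C. Proof of Theorem 1

By Lemma 1, $\Psi(z(t))$ never decreases. At each change of action we have $r^2=4$, so it increases by at least $2\kappa\min_ia_{ii}>0$. Since $\Psi$ is bounded on the state space, there are only finitely many changes of action. Thus $x(t)$ equals a fixed $x^*$ for all large $t$, and Lemma 2 gives $y(t)\to y^*=h(y^*)+\lambda x^*$.

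It remains to check that $z^*=(x^*,y^*)$ is a steady state. Fix $i$. At each sufficiently late time $t$ at which $i$ is active, the chosen action is $x_i^*$, so $x_i^*\delta_i(z(t))\ge0$. Passing to the limit along these times gives $x_i^*\delta_i(z^*)\ge0$. An update of $i$ at $z^*$ therefore keeps the action $x_i^*$, and it returns the opinion $h_i(y^*)+\lambda x_i^*=y_i^*$. ∎

### D. Proof of Corollary 1

Expand Eq. (1), using $\zeta_a^2=1$ and $\rho+(1-\lambda)\gamma+\lambda=1$. With $g_i=g_i(x)$ and $h_i=h_i(y)$, we obtain

$$
\begin{aligned}
\frac{f_i(\zeta,z)}\beta&=g_i\zeta_a+(h_i+\lambda\zeta_a)\zeta_o-\frac12\zeta_o^2+C_1\\
&=\frac{\delta_i(z)}{2\beta}\,\zeta_a-\frac12(\zeta_o-h_i-\lambda\zeta_a)^2+C_2,
\end{aligned}
$$

where $C_1$ and $C_2$ do not depend on $\zeta$. The pair $(x_i',y_i')$ in Eq. (2) maximizes the first term of the last line and makes the square vanish, so it maximizes $f_i(\cdot,z)$. At the steady state $z^*$, this pair is $(x_i^*,y_i^*)$. ∎
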